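# The Mean Escape Time of Heavy-Tailed SGD, Uniformly in the Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Battash and Lindenbaum model stochastic gradient descent (SGD) near a minimum by an equation in $\mathbb R^N$ in which every parameter has its own $\alpha_l$-stable noise, and they bound the mean escape time from above. Sharp results for such equations require the total noise of all parameters to vanish. We assume only that the noise of each single parameter is small. For a class of losses that includes the quadratic ones, we determine the mean escape time up to a relative error that tends to zero uniformly in $N$. Under any learning rate scheduler, the escape time equals, with high probability, the first passage time of an explicit one-dimensional shot-noise process. It follows that the classical one-jump formula is asymptotically correct if and only if the total noise vanishes. Otherwise many jumps cause the escape together, and the depth of the basin can matter at leading order. For isotropic losses we give the entire crossover in closed form.

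## 1 Introduction

The noise in SGD decides how long training stays near a given minimum. One step of the method is

$$w_k=w_{k-1}-\eta s_k\nabla U(w_{k-1})+\eta s_k\,u_k,\tag{1}$$

where $U$ is the loss, $\eta$ the learning rate, $s_k$ the scheduler, and $u_k$ the stochastic gradient noise.

Şimşekli et al. [15] proposed a symmetric $\alpha$-stable ($S\alpha S$) model for this noise. Battash and Lindenbaum [1] measured a different index $\alpha_l$ for each parameter and studied the resulting stochastic differential equation (SDE). Their main result, [1, Theorem 4.1], is an upper bound on the mean escape time from a basin under the scheduler $s_t=t^{\gamma-1}$.

Their argument supposes that the process returns to the minimum between large jumps. This holds for the jumps of one parameter when its noise is small. With $N$ comparable parameters, however, large jumps arrive at a total rate of order $N\eta^{\alpha-1}$, which need not be small. Many jumps can then be relaxing at once.

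We solve the escape problem without restricting this total rate. Jumps of different parameters barely interact, even when the loss couples the coordinates. Their contributions to the loss therefore add up, and the problem becomes one-dimensional.

The contributions are as follows:

- We replace the upper bound of [1] by an asymptotic equality that is uniform in $N$ (Theorem 4.1).
- We find the exact range of validity of the one-jump formula (Theorem 4.2, Corollary 4.3).
- For an arbitrary scheduler, we identify the escape time path by path. This gives the survival probability, the trapping probability and the escape direction (Theorem 4.4, Corollary 4.5).
- We give closed formulas for quadratic basins, including one that covers every value of the total noise (Section 5).

## 2 Related Work

Imkeller and Pavlyukevich [8] proved that the exit time from an interval under small stable noise is asymptotically exponential, with a rate set by the width of the interval. Imkeller, Pavlyukevich and Stauch [9] treated finitely many noise directions with different indices. Theirs is the closest rigorous result for the model of [1]. Pavlyukevich analyzed polynomial cooling [12] and state-dependent noise [13]. Debussche, Högele and Imkeller [3] and Högele [7] obtained versions for reaction–diffusion equations.

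For SGD, Nguyen et al. [11] transferred exit estimates to the discrete iteration. Wang, Oh and Rhee [16] and Wang and Rhee [17, 18] developed a sharp theory for regularly varying noise with clipping, in which a fixed finite number of jumps causes the exit. Direction-dependent indices appear in [16].

In all these exit asymptotics, the state space and the noise law are fixed while an amplitude tends to zero, so the total noise vanishes. Several of them allow more general drifts, domains or noise laws than we do. We know of no earlier sharp result for this model in which the total noise does not vanish.

**Remark.** Several ideas below come from elsewhere. Kabluchko, Marynych and Raschel [10] showed that heavy-tailed random walks in growing dimension, without drift, make asymptotically orthogonal jumps, so that squared distances are described by a subordinator. Splitting a nonlinear functional over weakly interacting pieces is in the spirit of Brezis and Lieb [2]. Our telescoping identity is a form of the Alekseev–Gröbner formula. The level-crossing equation behind Theorem 5.2 is a standard tool of storage theory [6]. The constant $\sin(\pi\alpha/2)/(\pi\alpha/2)$ of Section 5 also follows from Getoor's formula [5] in the case of an isotropic stable process without drift.

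## 3 Framework

Let $r_1,\dots,r_N$ be the standard basis of $\mathbb R^N$. Let $L^1,\dots,L^N$ be independent $S\alpha S$ processes with Lévy measures $\nu_l(dz)=|z|^{-1-\alpha_l}dz$. Given locally integrable functions $a_l\ge0$, put
$$Z^l_t=\int_0^t a_l(s)^{1/\alpha_l}dL^l_s,\qquad Z=\sum_l Z^lr_l .$$
The jumps $(s,zr_l)$ of $Z$ form a Poisson process with intensity $a_l(s)\,ds\,\nu_l(dz)$. The weights follow

$$W_t=w-\int_0^t\nabla U(W_s)\,ds+\sum_{l=1}^N r_l\int_0^t\lambda_l(W_{s-})\,dZ^l_s .\tag{2}$$

The basin is $\mathcal G=\{V<1\}$, and the escape time is $\sigma=\inf\{t:W_t\notin\mathcal G\}$.

The setting of [1, Theorem 4.1] is $\lambda_l\equiv1$ and $a_l(t)=\bar\lambda_l^{\alpha_l}(\eta s_t)^{\alpha_l-1}$, with noise scales $\bar\lambda_l$ and $s_t=t^{\gamma-1}$, $0<\gamma\le1$. We write this as

$$a_l(t)=\bar a_l\,t^{\gamma_l-1},\qquad \bar a_l>0,\qquad \gamma_l=1+(\gamma-1)(\alpha_l-1)\in[\gamma,2].\tag{3}$$

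**Assumptions.** Fix an integer $K\ge2$ and put $\mu=1/K$. All norms are Euclidean or operator norms.

- **(A1)** $\mu\le\alpha_l\le2-\mu$ for all $l$.
- **(A2)** $U,V\in C^3(\mathbb R^N)$ vanish at $0$ together with their gradients, $V(w)\le1-\mu$, and
$$\mu I\preceq\nabla^2U\preceq KI,\quad \|\nabla^2V\|\le K,\quad \langle\nabla V(x),x\rangle\ge\mu|x|^2,\quad\langle\nabla U,\nabla V\rangle\ge0 .$$
- **(A3)** Each of $U$ and $V$ is a quadratic form plus a finite sum $\sum_i f_i(P_ix)$. Here the $P_i:\mathbb R^N\to\mathbb R^K$ are linear, $\sum_i|P_ix|^2\le K|x|^2$, and $\|\nabla^3f_i\|\le K$.
- **(A4)** The map $(\lambda_l)_l:\mathbb R^N\to[\mu,K]^N$ is $K$-Lipschitz, and $\lambda_l(0)=1$.

These assumptions hold throughout. The letters $c,C$ denote positive constants that depend only on $K$, and also on $\gamma$ when (3) is assumed. **They never depend on $N$.**

**Remark.** After enlarging $K$, one may take for $V$ a multiple of $|x|^2$ or a multiple of $U$. The second choice defines escape by a loss threshold, as in the experiments of [1]. Condition (A3) allows:

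- any quadratic loss, with no sparsity or diagonal structure (the local model of [1, Appendix A.5]);
- sums of terms with at most $K$ coordinates each, if every coordinate enters at most $K$ terms;
- losses $\sum_i f_i(\langle v_i,x\rangle)$ whose design matrix has bounded operator norm;
- in fixed dimension, every function with bounded third derivative, by taking $K\ge N$.

**The deterministic process.** Let $Y_t(x)$ solve $\dot Y=-\nabla U(Y)$ with $Y_0=x$, and put $V_t(x)=V(Y_t(x))$.

**Lemma 3.1.** *We have $\frac\mu2|x|^2\le V(x)\le\frac K2|x|^2$ and $|Y_t(x)|\le e^{-\mu t}|x|$. The function $t\mapsto V_t(x)$ is nonincreasing, and*
$$e^{-2K^3t}\,V(x)\le V_t(x)\le \tfrac K2e^{-2\mu t}|x|^2 .$$

See Appendix B.1 for the proof.

**The shot-noise process.** Let every jump start at the minimum and relax on its own, and add up the resulting values of $V$:

$$S_t=V_t(w)+\sum_{s\le t}V_{t-s}(\Delta Z_s),\qquad \tau=\inf\{t:S_t\ge1\}.\tag{4}$$

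The sum converges because $\sum_{s\le t}|\Delta Z_s|^2<\infty$. The process $S$ is a scalar Poisson shot noise. The landscape enters it only through $V_t(w)$ and the single-jump profiles $V_t(zr_l)$.

We compare $\tau$ with two simpler times:

$$\tau_{\rm one}=\inf\{t:V(\Delta Z_t)\ge1\},\qquad \tau_{\rm free}=\inf\{t:F_t\ge1\},\quad F_t=V(w)+\sum_{s\le t}V(\Delta Z_s).$$

The first corresponds to instantaneous relaxation, and the second to no relaxation. By Lemma 3.1, $\tau_{\rm free}\le\tau\le\tau_{\rm one}$.

### 3.1 Interaction between jumps

Put $R=3K^2$. The next lemma says that a given state interacts appreciably with only boundedly many jump directions, along the whole nonlinear flow.

**Lemma 3.2.** *There are seminorms $q_1,\dots,q_N$ on $\mathbb R^N$ with $\sum_lq_l(x)^2\le C|x|^2$ such that, for all $u\ge0$ and $|x|,|z|\le R$,*
$$|V_u(x+zr_l)-V_u(x)-V_u(zr_l)|\le|z|\,q_l(x).$$

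This is the only place where (A3) is used. The proof is in Appendix B.2.

### 3.2 Jump intensity

Write
$$\delta(t)=\sum_la_l(t),\qquad D(t)=\int_0^t\delta(s)\,ds,\qquad a^*(t)=\max_la_l(t).$$
Let $d_l^-<0<d_l^+$ be the two solutions of $V(d\,r_l)=1$. As in [1], put $\Phi_l=|d_l^-|^{-\alpha_l}+(d_l^+)^{-\alpha_l}$. Then
$$P(\tau_{\rm one}>t)=e^{-H(t)},\qquad H(t)=\int_0^th(s)\,ds,\qquad h(t)=\sum_l\frac{\Phi_l}{\alpha_l}a_l(t),$$
and $c\delta\le h\le C\delta$. We denote by $\Pi_l$ the image of $\nu_l$ under $z\mapsto V(zr_l)$.

Our small parameter is any $\varepsilon>0$ such that

$$\int_s^ta^*(u)\,du\le\varepsilon\,\big(1+t-s+D(t)-D(s)\big)\qquad\text{for all }0\le s\le t.\tag{5}$$

For a constant scheduler one can take
$$\varepsilon=\frac{\max_la_l}{1+\sum_la_l}.$$
This is small when each parameter has small noise, whatever $N$ is. It is also small at a fixed learning rate if many parameters have comparable noise.

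Let $\zeta$ be the first time at which $|\Delta Z|>R$. Such a jump moves $W$ by more than the diameter of $\mathcal G$, and it has $V(\Delta Z)\ge1$. Hence $\sigma\le\zeta$ and $\tau_{\rm one}\le\zeta$.

**Proposition 3.3.** *Under (5), for $0<y\le1$,*
$$P\big(|V(W_t)-S_t|\ge y\text{ for some }t\le\sigma\text{ with }t<\zeta\big)\le C\varepsilon^{\mu/4}y^{-2}.$$

To pass from paths to passage times, we need $S$ to cross the level $1$ with a margin. Put $\tau(b)=\inf\{t:S_t\ge b\}$.

**Lemma 3.4.** *There is $\theta=\theta(K)>0$ such that, for every scheduler and $0<y\le1$,*
$$P\big(\tau(1-y)\ne\tau(1+y)\big)\le Cy^\theta .$$
*The same holds for the passage times of $F$.*

Appendices B.3 and B.4 contain the proofs.

## 4 Theorems

We make no assumption about how the exit occurs or about relaxation between jumps. For the scheduler (3), put
$$\bar a=\max_l\bar a_l,\qquad\bar\delta=\sum_l\bar a_l .$$

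**Theorem 4.1 (mean escape time).** *Under (3), for every $N$ and every value of $\bar\delta$,*

$$\left|\frac{\mathbb E\sigma}{\mathbb E\tau}-1\right|\le C\,\bar a^{\,c}.\tag{6}$$

*The bound also holds with $\bar a$ replaced by any $\varepsilon$ that satisfies (5).*

The proof is in Appendix B.6.

To compare with [1], take $N$ identical parameters. The bound of [1, Theorem 4.1] is then at least $\gamma_1^{-1}\Gamma(1+1/\gamma_1)(\bar a_1\Phi_1/\alpha_1)^{-1/\gamma_1}$. On the other hand,
$$\mathbb E\tau\le\mathbb E\tau_{\rm one}=\Gamma(1+1/\gamma_1)\Big(\frac{N\bar a_1\Phi_1}{\alpha_1\gamma_1}\Big)^{-1/\gamma_1}.$$
So that bound is too large by a factor of order at least $N^{1/\gamma_1}$.

The natural repair, suggested by [9, 12], is to add the escape rates of the parameters. This gives the one-jump formula

$$\mathbb E\tau_{\rm one}=\int_0^\infty\exp\Big(-\sum_l\frac{\bar a_l\Phi_l}{\alpha_l\gamma_l}\,t^{\gamma_l}\Big)dt.\tag{7}$$

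The next theorem determines when this repair is correct.

**Theorem 4.2 (small and large total noise).** *Under (3),*

$$c\min(1,\bar\delta)^2\le1-\frac{\mathbb E\tau}{\mathbb E\tau_{\rm one}}\le C\bar\delta^{\,c},\qquad\qquad 0\le\frac{\mathbb E\tau}{\mathbb E\tau_{\rm free}}-1\le C\bar\delta^{-c}.$$

*Moreover, $P(\tau\ne\tau_{\rm one})\le C\bar\delta^{\,c}$ and $P(\tau\ne\tau_{\rm free})\le C\bar\delta^{-c}$.*

See Appendix B.7. The two theorems together give the following.

**Corollary 4.3.** *Consider any sequence of models with fixed $K$ and $\gamma$ and with $\bar a\to0$. Then $\mathbb E\sigma$ is asymptotic to (7) if and only if $\bar\delta\to0$. If $\bar\delta\to\infty$, then $\mathbb E\sigma\sim\mathbb E\tau_{\rm free}$.*

For a common index $\alpha>1$ and noise scales of order one, the threshold is $N\asymp\eta^{1-\alpha}$.

Theorem 4.1 comes from a stronger statement, which needs no monotonicity or regularity of the scheduler.

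**Theorem 4.4 (arbitrary scheduler).** *Under (5), $P(\sigma\ne\tau)\le C\varepsilon^c$. Both times are allowed to be infinite.*

**Corollary 4.5 (survival, trapping and escape direction).** *Under (5), both $\sup_t|P(\sigma>t)-P(\tau>t)|$ and $|P(\sigma=\infty)-P(\tau=\infty)|$ are at most $C\varepsilon^c$. Furthermore,*

$$\sum_{l=1}^N\Big|P(\sigma<\infty,\ \Delta Z^l_\sigma\ne0)-\mathbb E\int_0^\tau a_l(t)\,\Pi_l\big([1-S_t,\infty)\big)\,dt\Big|\le C\varepsilon^c .$$

Both are proved in Appendix B.5.

For quadratic $V$, the integrand equals $a_l(t)\,\alpha_l^{-1}\Phi_l\,(1-S_t)^{-\alpha_l/2}$. The last factor is missing from the one-jump theory, and it increases with $\alpha_l$. The accumulated effect of earlier jumps therefore raises the escape rate of lighter-tailed parameters by the largest factor.

## 5 Solvable Examples

In this section $V$ is a quadratic form, $w=0$, and all indices equal $\alpha$. Put $\beta=\alpha/2$. Let $M$ have the Mittag-Leffler law of index $\beta$, with density $p$ and tail $Q(s)=P(M>s)$; see Appendix A.2. For $\alpha=1$ we have $p(s)=\pi^{-1/2}e^{-s^2/4}$.

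**Large total noise.** Here the exponential law is replaced by the Mittag-Leffler law.

**Proposition 5.1.** *Under (3), $\Gamma(1-\beta)H(\tau_{\rm free})$ has the law of $M$. If $\bar a\to0$ and $\bar\delta\to\infty$ with $K,\gamma,\alpha$ fixed, then $\Gamma(1-\beta)H(\sigma)\to M$ in total variation, and*
$$\frac{\mathbb E\tau_{\rm one}}{\mathbb E\sigma}\longrightarrow\Gamma(1+\beta/\gamma_1)\,\Gamma(1-\beta)^{1/\gamma_1}.$$

For a constant learning rate the limit is $\pi\beta/\sin(\pi\beta)$:

| $\alpha$ | 1 | 1.5 | 1.8 | 1.9 |
|---|---|---|---|---|
| Factor by which (7) is too large | 1.57 | 3.33 | 9.15 | 19.1 |

**The full crossover.** For an isotropic loss, $\mathbb E\tau$ can be computed at every noise level.

**Theorem 5.2.** *Let the scheduler be constant, let $U(x)=\frac\omega2|x|^2$, and put $k=h\,\Gamma(1-\beta)/(\alpha\omega)$. Then*

$$\mathbb E\tau=\frac1{\alpha\omega}\int_0^\infty\Big(Q(s)-\frac{s\,p(s)}{k\,p(k)}\,Q(k)\Big)\frac{ds}{k-s}.\tag{8}$$

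*Consequently, $\mathbb E\sigma$ equals (8) up to a factor $1+O(\varepsilon^c)$, where $\varepsilon=\max_la_l/(1+\sum_la_l)$.*

The singularity at $s=k$ is removable. Both results are proved in Appendix B.8.

For fixed $\alpha$, the product $h\,\mathbb E\tau$ depends only on $k$. By Theorem 4.2 and Proposition 5.1, it tends to $1$ as $k\to0$ and to $\sin(\pi\beta)/(\pi\beta)$ as $k\to\infty$. Thus the curvature $\omega$ changes the leading term even when the basin and the noise are fixed. The rule that heavy-tailed escape depends on width and not on depth fails in the crossover regime.

## 6 Conclusions

When each parameter has small noise, escape from the basin is governed by the scalar process (4), however many parameters there are. A single jump causes the escape when the total noise vanishes. For larger total noise the jumps accumulate, the escape is faster than the one-jump formula predicts, and its law changes.

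**Limitations and Future Research.** Like [1], we study the SDE and not the iteration (1). Our basins are smooth sublevel sets, which is more restrictive than the $C^1$ domains described in [1]. Uniformity in $N$ relies on (A3) and on curvature bounds, and we do not claim that every network loss satisfies them. The exponent $c$ is not optimized. Nearly Gaussian parameters are covered only when they carry a small share of the noise (see the remark in Appendix B.5). The case in which they dominate is not treated here.

## Appendix A. Additional details

### A.1 Notations

| Symbol | Meaning |
|---|---|
| $\delta,\ D,\ a^*$ | total noise, its integral, and the largest single noise |
| $h,\ H$ | one-jump escape rate and its integral |
| $V_t(x)$ | value of $V$ after flowing for time $t$ from $x$ |
| $S,\ F$ | sum of jump contributions, with and without relaxation |
| $\zeta$ | time of the first jump larger than $R=3K^2$ |
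| $\rho(t)$ | $P(\zeta>t)$ |

### A.2 Background

The coefficients of (2) are globally Lipschitz, so it has a unique strong solution [14, Chapter V]. We use Itô's formula and the compensation formula for Poisson processes without further comment.

For $0<\beta<1$, let $\xi$ be the subordinator with $\mathbb Ee^{-q\xi_s}=e^{-sq^\beta}$. We use the following standard facts [4, Chapter XIII], [19, Chapter 2].

- The Lévy measure of $\xi$ has tail $v^{-\beta}/\Gamma(1-\beta)$.
- The time $M$ at which $\xi$ first passes $1$ has the law of $\xi_1^{-\beta}$, and $\mathbb EM^r=\Gamma(1+r)/\Gamma(1+r\beta)$ for $r>0$.
- The density $p$ of $M$ is smooth and positive on $[0,\infty)$, and $p,p'$ decay faster than any power.

By scaling, the distribution function and the density of $\xi_s$ are

$$P(\xi_s\le x)=Q(sx^{-\beta}),\qquad \pi_s(x)=\beta s\,x^{-\beta-1}p(sx^{-\beta}).\tag{9}$$

## Appendix B. Proofs

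### B.1 Proof of Lemma 3.1

Integrating $\mu|x|^2\le\langle\nabla V(x),x\rangle\le K|x|^2$ along rays gives the bounds on $V$. Strong convexity gives $|Y_t(x)|\le e^{-\mu t}|x|$, and hence the upper bound on $V_t$. Finally,
$$0\le-\partial_tV_t(x)=\langle\nabla U,\nabla V\rangle(Y_t)\le K^2|Y_t|^2\le2K^3V_t(x).\qquad\square$$

### B.2 Proof of Lemma 3.2

Let $\Omega=\{(u,x'):u\ge0,\ |x'|\le2R\}$, and define
$$q_l(x)=\sup_{(u,x')\in\Omega}|\langle r_l,\nabla^2V_u(x')\,x\rangle| .$$
Since $V_u(0)=0$,
$$V_u(x+zr_l)-V_u(x)-V_u(zr_l)=z\int_0^1\!\!\int_0^1\langle r_l,\nabla^2V_u(sx+s'zr_l)\,x\rangle\,ds\,ds' .$$
It remains to show that $\sum_lq_l(x)^2\le C|x|^2$. An operator norm bound does not suffice, because the supremum is inside the sum.

**Step 1: a norm.** Call a finite family $(e_j)$ in $\mathbb R^N$ admissible if $\sum_je_je_j^T\preceq I$. For bounded $\phi:\Omega\to\mathbb R^N$, put
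$$\|\phi\|_*^2=\sup_{(e_j)\text{ admissible}}\ \sum_j\sup_\Omega\,\langle e_j,\phi\rangle^2 .$$
Then $\sup|\phi|\le\|\phi\|_*\le\sqrt N\sup|\phi|$, and $\|\phi\|_*=|\phi|$ for constant $\phi$.

For a bounded matrix-valued function $B$ on $\Omega$, let $[B]$ be the norm of the map $\phi\mapsto B\phi$ with respect to $\|\cdot\|_*$. This norm has the following properties.

- It is submultiplicative.
- It satisfies Minkowski's integral inequality, because $\|\cdot\|_*$ is a supremum of Euclidean seminorms of finitely many values of $\phi$.
- It does not increase when $B$ is multiplied by a scalar function bounded by $1$.
- For constant $B\neq0$ we have $[B]\le\|B\|$, because $(B^Te_j/\|B\|)$ is admissible whenever $(e_j)$ is.

**Step 2: third derivatives.** Let $\Theta$ be $U$ or $V$. For bounded $x,v:\Omega\to\mathbb R^N$, let $B=\nabla^3\Theta(x)(v,\cdot,\cdot)$. By (A3) and Cauchy–Schwarz,
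$$\langle e_j,B\phi\rangle^2\le K^2\Big(\sum_i|P_iv|\,|P_i\phi|\,|P_ie_j|\Big)^2\le K^3|v|^2\sum_i|P_i\phi|^2|P_ie_j|^2 .$$
For each $i$ we have $\sum_j|P_ie_j|^2\le\operatorname{tr}(P_iP_i^T)\le K^2$. The rows of all the matrices $P_i/\sqrt K$ together form an admissible family, so $\sum_i\sup_\Omega|P_i\phi|^2\le K\|\phi\|_*^2$. This proves the first bound below, and integration along the segment from $0$ to $x$ gives the second:

$$[\nabla^3\Theta(x)(v,\cdot,\cdot)]\le K^3\sup|v|,\qquad[\nabla^2\Theta(x)-\nabla^2\Theta(0)]\le K^3\sup|x| .\tag{10}$$

**Step 3: the Jacobian.** For fixed $s$, regard $Y_s=Y_s(x')$ and its Jacobian $J_s$ as functions on $\Omega$. With $A=\nabla^2U(0)$,
$$J_s=e^{-As}-\int_0^se^{-A(s-s')}\big(\nabla^2U(Y_{s'})-A\big)J_{s'}\,ds' .$$
By (10) and $|Y_{s'}|\le2Re^{-\mu s'}$,
$$e^{\mu s}[J_s]\le1+C\int_0^se^{-\mu s'}\cdot e^{\mu s'}[J_{s'}]\,ds' .$$
The function $s\mapsto[J_s]$ is finite and continuous, so Gronwall's lemma gives $[J_s]\le Ce^{-\mu s}$. The transposed identity gives $[J_s^T]\le Ce^{-\mu s}$ in the same way.

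Now let $u$ be the time coordinate of $\Omega$. From
$$J_u=I-\int_0^\infty\mathbf 1_{\{s<u\}}\nabla^2U(Y_s)J_s\,ds$$
and its transpose, we obtain $[J_u],[J_u^T]\le C$.

**Step 4: the Hessian.** The equation for the second variation of the flow gives
$$\nabla^2V_u(x')=J_u^T\nabla^2V(Y_u)J_u-\int_0^\infty J_s^T\,\nabla^3U(Y_s)(v_s,\cdot,\cdot)\,J_s\,ds,$$
where $v_s=\nabla V_{u-s}(Y_s)$ for $s<u$, and $v_s=0$ otherwise. The flow is a contraction, so $|v_s|\le2KR$. Steps 2 and 3 now give
$$[\nabla^2V_u(x')]\le C+C\int_0^\infty e^{-2\mu s}ds\le C .$$
Apply this to the constant function $\phi=x$ and the admissible family $(r_l)$. $\square$

### B.3 Proof of Proposition 3.3

Jumps larger than $R$ arrive at rate at least $c\delta(t)$. Therefore

$$\rho(t)\le\rho(s)\,e^{-c(D(t)-D(s))}\quad(s\le t),\qquad\int_0^\infty\rho\,\delta\,dt\le C.\tag{11}$$

Put $m(t)=e^{-2\mu t}+\int_0^te^{-2\mu(t-s)}\delta(s)\,ds$. We claim that if a function $f\ge0$ satisfies (5) in place of $a^*$, then

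$$\int_0^\infty\rho\,f\,m\,dt\le C\varepsilon.\tag{12}$$

To see this, cut $[s,\infty)$ into intervals on each of which $t+D(t)$ increases by $1$. The integral of $f$ over each is at most $2\varepsilon$. By (11),
$$\int_s^\infty e^{-2\mu(t-s)}\rho(t)f(t)\,dt\le C\varepsilon\rho(s).$$
Fubini's theorem and (11) then give (12).

We may assume $\varepsilon\le1$. Put $\kappa=\varepsilon^{1/4}$, and define three processes.

- $W'$ solves (2) with the jumps larger than $R$ removed from $Z$. It equals $W$ on $[0,\zeta)$.
- $X$ starts at $w$, follows the gradient flow, and makes exactly those jumps $\Delta Z_s$ with $\kappa<|\Delta Z_s|\le R$.
- $S^\kappa$ is defined as in (4), using only the jumps of $X$.

All three are independent of $\zeta$. Itô's formula, strong convexity and the symmetry of the jumps give
$$\mathbb E|W'_t|^2+\mathbb E|X_t|^2\le Cm(t).$$

**Step 1: $W'$ is close to $X$.** The difference $e=W'-X$ satisfies
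$$de=-(\nabla U(W')-\nabla U(X))\,dt+d\mathcal M .$$
Here $\mathcal M$ is the martingale with jumps $(\lambda_l(W'_{s-})-\mathbf 1_{\{|z|>\kappa\}})zr_l$, $|z|\le R$. By (A1) and (A4), the compensator of $\sum|\Delta\mathcal M|^2$ has density at most
$$C\kappa^\mu\delta+C\sum_la_l\,(\lambda_l(W')-1)^2\le C\kappa^\mu\delta+Ca^*|W'|^2 .$$
Convexity of $U$ gives
$$|e_t|^2\le2\int_0^t\langle e_{s-},d\mathcal M_s\rangle+\sum_{s\le t}|\Delta\mathcal M_s|^2 .$$
Stop at $\zeta$ or when $|e|$ first exceeds $y$, whichever comes first. Then (11) and (12) give

$$P\Big(\sup_{t<\zeta}|e_t|>y\Big)\le C(\kappa^\mu+\varepsilon)\,y^{-2}.\tag{13}$$

**Step 2: $S$ is close to $S^\kappa$.** For $t<\zeta$,
$$0\le S_t-S^\kappa_t\le\Sigma_1:=\tfrac K2\sum_{s<\zeta}|\Delta Z_s|^2\,\mathbf 1_{\{|\Delta Z_s|\le\kappa\}} .$$
By (11), $\mathbb E\Sigma_1\le C\kappa^\mu$.

**Step 3: $V(X)$ is close to $S^\kappa$.** The function $s\mapsto V_{t-s}(X_s)$ is constant between the finitely many jumps of $X$ in $[0,t]$. Telescoping gives

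$$V(X_t)-S_t^\kappa=\sum_{s\le t}\big(V_{t-s}(X_{s-}+\Delta X_s)-V_{t-s}(X_{s-})-V_{t-s}(\Delta X_s)\big).\tag{14}$$

Let $\Sigma_2$ be the sum of $|z|\,q_l(X_{s-})$ over the jumps $(s,zr_l)$ of $X$ before $\zeta$. We have $\int_{\kappa<|z|\le R}|z|\,\nu_l(dz)\le C/\kappa$. Lemma 3.2 and Cauchy–Schwarz give $\sum_la_lq_l(x)\le C\sqrt{a^*\delta}\,|x|$. Hence
$$\mathbb E\Sigma_2\le\frac C\kappa\int_0^\infty\rho\sqrt{a^*\delta\,m}\,dt\le\frac C\kappa\Big(\int_0^\infty\rho\,\delta\Big)^{1/2}\Big(\int_0^\infty\rho\,a^*m\Big)^{1/2}\le\frac{C\sqrt\varepsilon}\kappa .$$

**Conclusion.** By (13) and Markov's inequality, each of $\sup_{t<\zeta}|e_t|$, $\Sigma_1$ and $\Sigma_2$ is at most $y$, outside an event of probability $C\varepsilon^{\mu/4}y^{-2}$. Assume these three bounds, and let $t\le\sigma$ with $t<\zeta$.

For $s\le t$ we have $|W_{s-}|\le\sqrt{2K}$, so $|X_{s-}|\le R$. Lemma 3.2 therefore bounds (14) in absolute value by $\Sigma_2$. Also $|X_t|\le2R$, so $|V(W_t)-V(X_t)|\le Cy$. Thus $|V(W_t)-S_t|\le Cy$. Rescaling $y$ by a constant finishes the proof. $\square$

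### B.4 Proof of Lemma 3.4

We may assume $y<\mu$. On each half-line, the map $z\mapsto V(zr_l)$ is monotone. Its value is comparable to $z^2$, and the modulus of its derivative is comparable to $|z|$. So the density of $\Pi_l$ satisfies

$$c\,v^{-1-\alpha_l/2}\le\frac{d\Pi_l}{dv}\le C\,v^{-1-\alpha_l/2},\qquad v>0.\tag{15}$$

Let $\psi(x)=(1+y-x)^{-\theta}$ for $x<1+y$, and $\psi(x)=0$ otherwise. For $d=1+y-x>0$, split the integral at $v=d$:
$$\int\big(\psi(x+v)-\psi(x)\big)\Pi_l(dv)\le d^{-\theta-\alpha_l/2}\Big(C\int_0^1\big((1-u)^{-\theta}-1\big)u^{-2+\mu/2}du-c\Big).$$
The last integral tends to $0$ as $\theta\downarrow0$. Fix $\theta\in(0,1)$, depending only on $K$, so that the right side is negative.

By Lemma 3.1, $S=F-A$ for a continuous nondecreasing process $A$. Put $\tau'=\tau(1-y)$. Before $\tau'$, the process $S$ stays in $[0,1-y]$. There $\psi$ is smooth and increasing, and $\int|\psi(x+v)-\psi(x)|\,\Pi_l(dv)$ is bounded. The change of variables formula for paths of finite variation gives
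$$\psi(S_{t\wedge\tau'})\le\psi(S_0)+\sum_{s\le t\wedge\tau'}\big(\psi(S_s)-\psi(S_{s-})\big).$$
By the compensation formula, $\mathbb E\psi(S_{t\wedge\tau'})\le\psi(S_0)\le\mu^{-\theta}$.

If $\tau'<\tau(1+y)$, then $S_{\tau'}\in[1-y,1+y)$, so $\psi(S_{\tau'})\ge(2y)^{-\theta}$. Letting $t\to\infty$ shows that this event has probability at most $(2y/\mu)^\theta$. For $F$, take $A=0$. $\square$

### B.5 Proof of Theorem 4.4 and Corollary 4.5

Assume $\varepsilon\le1$, and put $y=\varepsilon^{\mu/12}$. Discard the exceptional events of Proposition 3.3 and Lemma 3.4. Their total probability is at most $C(y+y^\theta)$. On the remaining event, $\tau(1-y)=\tau=\tau(1+y)$.

If $\sigma<\tau$, then $\sigma<\zeta$, $V(W_\sigma)\ge1$ and $S_\sigma<1-y$. If $\tau<\sigma$, then $\tau<\zeta$, $S_\tau\ge1+y$ and $V(W_\tau)<1$. Both cases contradict $|V(W_t)-S_t|<y$. Hence $\sigma=\tau$, which proves the theorem.

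The first two claims of the corollary follow at once. For the third, the compensation formula gives
$$P(\tau<\infty,\ \Delta Z^l_\tau\ne0)=\mathbb E\int_0^\tau a_l(t)\,\Pi_l([1-S_t,\infty))\,dt .$$
Two coordinates never jump together, so the sum in the corollary is at most $2P(\sigma\ne\tau)$. $\square$

**Remark.** Theorem 4.4 remains true, with the same $\tau$, if one adds to (2) an independent symmetric noise with independent increments that is small in the following sense. Per unit time, the trace of its Gaussian covariance plus the integral of $\min(|z|^2,1)$ against its jump intensity is at most $\varepsilon\delta(t)$. Indeed, by (11), it makes a jump larger than $1$ before $\zeta$ with probability at most $C\varepsilon$. The rest of it can be included in $W'$ and $\mathcal M$, and (13) is unchanged.

### B.6 Proof of Theorem 4.1

Define $t_*$ by $D(t_*)=1$. Under (3),

$$b^\gamma D(t)\le D(bt)\le b^2D(t)\qquad(b\ge1).\tag{16}$$

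With (11), this gives $\mathbb E\zeta^2\le Ct_*^2$. Markov's inequality and (15) give
$$P(\tau_{\rm free}\le t)\le K\,\mathbb E\sum_{s\le t}\min\big(V(\Delta Z_s),1\big)\le CD(t).$$
By (16), it follows that $\mathbb E\tau_{\rm free}\ge ct_*$. Thus $\tau_{\rm free}$, $\tau$ and $\tau_{\rm one}$ all have means between $ct_*$ and $Ct_*$.

These three times and $\sigma$ are bounded by $\zeta$. For any two of the four, say $T_1$ and $T_2$, Cauchy–Schwarz gives

$$|\mathbb ET_1-\mathbb ET_2|\le\mathbb E[\zeta;\,T_1\ne T_2]\le Ct_*\,P(T_1\ne T_2)^{1/2}.\tag{17}$$

Together with Theorem 4.4, this proves the version of the theorem with $\varepsilon$. It also proves (6) when $\bar a\ge1$.

Now let $\bar a<1$, and choose $T$ with $D(T)=\bar a^{-1/2}$. For $t\le1$ we have $a^*(t)\le\bar a\,t^{\gamma-1}$. For $1\le t\le T$, since $\gamma_l\le2$,
$$a_l(t)\le\big(\bar a_l\cdot\bar a_lt^{\gamma_l}\big)^{1/2}\le\big(2\bar aD(T)\big)^{1/2}=\sqrt2\,\bar a^{1/4}.$$
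So the scheduler $a_l\mathbf 1_{[0,T]}$ satisfies (5) with $\varepsilon=C\bar a^{1/4}$. On $\{\zeta\le T\}$ it produces the same $\sigma$ and $\tau$ as the original scheduler. Theorem 4.4 and (11) give
$$P(\sigma\ne\tau)\le C\bar a^{\,c}+e^{-c\bar a^{-1/2}},$$
and (17) yields (6). $\square$

### B.7 Proof of Theorem 4.2

We have $\bar\delta/2\le D(1)\le\bar\delta/\gamma$. By (16), $t_*\ge1$ implies $t_*^{-2}\le C\bar\delta$ and $\bar\delta\le2$. Likewise, $t_*\le1$ implies $t_*^2\le C/\bar\delta$ and $\bar\delta\ge\gamma$. In view of (17), all the upper bounds follow once we show
$$P(\tau\ne\tau_{\rm one})\le Ct_*^{-c}\quad(t_*\ge1),\qquad P(\tau\ne\tau_{\rm free})\le Ct_*^{\,c}\quad(t_*\le1).$$

**The case $t_*\ge1$.** Put $T=t_*^{3/2}$ and $y=t_*^{-\gamma/6}$. We may assume $y<\mu$. By (3) and (16),
$$\delta(t)\le2D(t)/t\le2t^{\gamma-1}t_*^{-\gamma}+2t\,t_*^{-2}.$$
So (12) applies to $f=\delta\mathbf 1_{[0,T]}$ with $\varepsilon=Ct_*^{-\gamma/2}$.

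Suppose that $\tau(1-y)=\tau(1+y)$, that $\zeta\le T$, and that $\tau<\tau_{\rm one}$. Then $S$ jumps at $\tau$ from at most $1-y$ to at least $1+y$, by less than $1$. This jump has size at least $2y$, starts above $y$, and occurs before $\zeta$.

By (15), jumps of size at least $2y$ have rate at most $C\delta/y$. By Lemma 3.1, $\mathbb E[S_t;\zeta>t]\le C\rho(t)m(t)$. The expected number of such jumps in $[0,T]$ is therefore at most
$$\frac Cy\int_0^T\delta(t)\,P(S_t>y,\ \zeta>t)\,dt\le\frac C{y^2}\int_0^T\delta\rho\,m\,dt\le Cy^{-2}t_*^{-\gamma/2}=Cy .$$
Also $P(\zeta>T)\le\mathbb E\zeta/T\le Ct_*^{-1/2}$. Lemma 3.4 completes this case.

**The case $t_*\le1$.** Put $y=t_*^{1/2}$. By Lemma 3.4, $F_{\tau_{\rm free}}\ge1+y$ outside an event of probability $Cy^\theta$. Lemma 3.1 gives $S_t\ge e^{-2K^3t}F_t$. If in addition $\tau_{\rm free}\le y/(4K^3)$, then
$$S_{\tau_{\rm free}}\ge e^{-y/2}(1+y)\ge1,$$
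so $\tau=\tau_{\rm free}$. Finally, $P(\tau_{\rm free}>y/(4K^3))\le Ct_*/y=Cy$.

**The lower bound.** Choose $c_1\in(0,1/2]$ with $e^{-2K^3c_1}\ge2/3$, and put $t_1=c_1\min(1,t_*)$. By (15) and (16), the number of jumps in $[0,t_1]$ with $V(\Delta Z)\in[3/4,1)$ is Poisson with mean at least $c\min(1,\bar\delta)$. It is independent of $\tau_{\rm one}$, and $P(\tau_{\rm one}>t_*)=e^{-H(t_*)}\ge c$.

So with probability at least $c\min(1,\bar\delta)^2$, there are two such jumps and $\tau_{\rm one}>t_*$. On this event $S_{t_1}\ge1$, and hence $\tau_{\rm one}-\tau\ge t_*/2$. Since $\tau\le\tau_{\rm one}$ always and $\mathbb E\tau_{\rm one}\le Ct_*$, the bound follows. $\square$

### B.8 Proofs of Proposition 5.1 and Theorem 5.2

For quadratic $V$ we have $\Pi_l([v,\infty))=\alpha^{-1}\Phi_l\,v^{-\beta}$. So jumps of $F$ of size at least $v$ arrive at rate $h(t)v^{-\beta}$.

**Proposition 5.1.** The process $F$ has the law of $t\mapsto\xi_{\Gamma(1-\beta)H(t)}$. Hence $\Gamma(1-\beta)H(\tau_{\rm free})$ has the law of $M$, while $H(\tau_{\rm one})$ is standard exponential. Since $H(t)$ is proportional to $t^{\gamma_1}$,
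$$\frac{\mathbb E\tau_{\rm one}}{\mathbb E\tau_{\rm free}}=\frac{\Gamma(1+1/\gamma_1)\,\Gamma(1-\beta)^{1/\gamma_1}}{\mathbb EM^{1/\gamma_1}}=\Gamma(1+\beta/\gamma_1)\,\Gamma(1-\beta)^{1/\gamma_1}.$$
Appendix B.6 and Theorem 4.2 give $P(\sigma\ne\tau_{\rm free})\to0$ and $\mathbb E\sigma\sim\mathbb E\tau_{\rm free}$. $\square$

**Theorem 5.2.** Here $V_t=e^{-2\omega t}V$, so $dS=-2\omega S\,dt+dF$ with $S_0=0$. Put $\bar\Pi(v)=hv^{-\beta}$ for $v>0$, and
$$G(dx)=\mathbb E\int_0^\tau\mathbf 1_{\{S_t\in dx\}}\,dt .$$
Since $S_t>0$ for $t>0$, this measure lives on $(0,1)$. Its total mass is $\mathbb E\tau\le1/h$.

*Step 1: the level-crossing equation.* Let $\varphi$ be smooth, with $\varphi(0)=0$ and $\varphi'$ compactly supported in $(0,1)$. Dynkin's formula gives
$$\int_0^1\varphi'(x)\,dx=\mathbb E\varphi(S_\tau)=\int G(du)\Big(-2\omega u\,\varphi'(u)+\int_u^\infty\varphi'(x)\,\bar\Pi(x-u)\,dx\Big).$$
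Hence $G$ has a density $g$, and for almost every $x\in(0,1)$,

$$2\omega x\,g(x)+1=(g*\bar\Pi)(x).\tag{18}$$

Extend $g$ to a possibly signed solution of (18) on $(0,\infty)$. This is possible because, with the values on $(0,1)$ fixed, the map $g\mapsto(g*\bar\Pi-1)/(2\omega x)$ is a contraction of $L^1([1,\infty),e^{-qx}dx)$ for large $q$.

*Step 2: the general solution.* Take Laplace transforms in (18) for large $q$, and use $v=q^\beta$ as the variable. This gives
$$\frac{d\hat g}{dv}+k\hat g=\frac1{\alpha\omega\,v}.$$
The solutions of this equation are
$$\alpha\omega\,\hat g=\int_0^\infty\frac{e^{-sv}-e^{-kv}\mathbf 1_{\{s<2k\}}}{k-s}\,ds+c_0\,e^{-kv},\qquad c_0\in\mathbb R,$$
as one checks by applying $d/dv+k$.

Now $e^{-sv}$ is the Laplace transform of the density $\pi_s$ in (9). By (9), the map $s\mapsto\pi_s$ is Lipschitz in $L^1$ near $s=k$, which justifies Fubini's theorem. Therefore, almost everywhere,

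$$\alpha\omega\,g(x)=\mathrm{p.v.}\!\int_0^\infty\frac{\pi_s(x)}{k-s}\,ds+c_0\,\pi_k(x).\tag{19}$$

By (9) and the decay of $p$, the right side is continuous on $(0,\infty)$. For this version of $g$, both sides of (18) are continuous there. In particular, (18) holds at $x=1$.

*Step 3: the constant.* By the compensation formula, $(g*\bar\Pi)(1)$ is the probability that $S$ jumps at $\tau$. Letting $y\downarrow0$ in Lemma 3.4 shows that this probability is $1$. Hence $g(1)=0$. Since $\pi_s(1)=\beta s\,p(s)$,
$$c_0=-\frac1{k\,p(k)}\ \mathrm{p.v.}\!\int_0^\infty\frac{s\,p(s)}{k-s}\,ds .$$
Integrating (19) over $(0,1)$ and using $\int_0^1\pi_s(x)\,dx=Q(s)$ gives (8). The claim about $\mathbb E\sigma$ follows from Theorem 4.1. $\square$
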